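# Exact Realization of Projective Relational Models in Finite Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger and Schulte characterized the size-$k$ marginals of projective relational models as mixtures of distributions that can be approximated by the substructure frequencies of single large worlds. We strengthen this characterization in two ways, for every finite signature and every $k$. First, the approximating worlds can be taken to be the initial segments of one infinite world, with error $O(1/n)$ at size $n$. This rate is optimal. Second, away from the boundary of the feasible region no approximation is needed: every integer vector of connected substructure counts whose densities lie at depth at least $Cn^{-1/k}$ in the region is attained exactly by a world of size $n$. Exact realization throughout the interior was previously known for undirected graphs and $k=3$. As a consequence, every rational interior distribution is obtained exactly by sampling with replacement from one finite world.

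## 1 Introduction

Statistical knowledge about a relational domain is often given as a distribution $Q$ on structures with a small number $k$ of elements. One may then ask whether $Q$ is the marginal of a generative model that behaves consistently across domain sizes. One may also ask whether some actual world has these statistics.

Jaeger and Schulte [2020] connected the two questions. They showed that $Q$ has a latent variable representation without a global variable exactly when it is a limit of frequency distributions of single worlds, and that the marginals of projective models are the finite mixtures of such limits. Their theorem is asymptotic. Its proof draws a world of size $n$ at random, which gives an error of order $n^{-1/2}$. It does not say which statistics a world of a given size can have.

In this paper we prove a finite version of the characterization. We reduce the error to the optimal order $1/n$, using nested worlds. We then determine the frequency distributions of size-$n$ worlds exactly, apart from a boundary layer of vanishing width. Outside this layer, the only restrictions are those already present in the limit, the integrality of counts, and the identities that express disconnected counts through connected ones. Finally, on a dense open set of the limit distributions, the latent variable model can be replaced by a single finite weighted world, and by an unweighted one precisely when $Q$ is rational.

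## 2 Related Work

**Projectivity.** Work following Jaeger and Schulte [2020] has studied which projective families can be expressed by Markov logic networks [Malhotra and Serafini, 2022] and by probabilistic logic programs [Weitkämper, 2021; 2022]. Our results do not depend on a modeling language.

**Approximate realizability.** Erdős, Lovász and Spencer [1979] showed that the limiting densities of connected graphs fill a region with nonempty interior. Kuželka et al. [2018] showed that cloning the elements of a size-$n$ world changes its marginals by $O(1/n)$. This passes from small worlds to large ones, whereas we need the opposite direction. For the marginals of the binomial random graph, Naves, Pikhurko and Scott [2018] determined the best order of approximation, and Yu [2026] treats the hypergraph analogue.

**Exact realizability.** Janson and Spencer [1992] constructed graphs whose three-vertex counts equal their expectations in a binomial random graph. The local limit theorem of Sah, Sawhney and Zhu [2024] realizes connected counts of any order within the fluctuation window of that model.

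The closest result is due to Schein [2026], who proves exact realization throughout the interior of the feasible region for edge and three-vertex counts of undirected graphs. Schein notes that the required size is polynomial in the inverse distance to the boundary, without giving an exponent. We treat all $k$ and all signatures, with an explicit exponent and a different construction. Schein also covers projections to one or two coordinates that involve disconnected graphs. We treat the full profile and its projections to connected patterns.

**Techniques.** Our rounding argument is a nonlinear version of the proof of the Steinitz lemma by Grinberg and Sevast'yanov [1980], with moves as in Beck and Fiala [1981]. Proposition 4.4 adapts arguments of Erdős, Lovász and Spencer [1979] and Kocay [1981]. Like Schein, we shift an interior target to make room for corrections at decreasing scales. Our corrections add components instead of modifying edges. They resemble the diminishing ranges used in Waring's problem [Vaughan, 1997], and end with a standard lattice argument for semigroups (cf. [Khovanskii, 1992]).

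## 3 Background

### 3.1 Basic Definitions

Write $[n]=\{1,\dots,n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. Fix a finite nonempty signature $S$ of relation symbols with positive arities. A *world* $\omega$ is an $S$-structure, finite unless stated otherwise, and $|\omega|$ is its size. The worlds with domain $[n]$ form the set $\Omega^{(n)}$. The sub-world induced by $I$ is $\omega\downarrow I$, and we use the same notation for marginals of distributions.

**Sampling.** For a map $\varphi$ into the domain of $\omega$, the *pullback* $\varphi^*\omega$ is the world on the domain of $\varphi$ in which $r(i_1,\dots,i_a)$ holds iff $r(\varphi(i_1),\dots,\varphi(i_a))$ holds in $\omega$. The *frequency distribution* $P^{(k)}(\cdot\mid\omega)$ is the law of $\varphi^*\omega$ for a uniformly random injection $\varphi$ with domain $[k]$. Using a uniformly random map instead gives the distribution $\tilde P^{(k)}(\cdot\mid\omega)$ of sampling with replacement.

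Both distributions are *exchangeable*: isomorphic worlds have equal probability. Throughout, $d$ is the number of isomorphism classes in $\Omega^{(k)}$.

**Extendability.** An exchangeable distribution $Q$ on $\Omega^{(k)}$ is

- a *domain sampling distribution* if $P^{(k)}(\cdot\mid\omega_n)\to Q$ for some worlds $\omega_n\in\Omega^{(n)}$, $n\ge k$;
- *extendable* if, for every $n>k$, it is a mixture of distributions $P^{(k)}(\cdot\mid\omega)$ with $\omega\in\Omega^{(n)}$;
- *projective extendable* if $Q=Q^{(k)}$ for a family of exchangeable distributions $Q^{(n)}$ on $\Omega^{(n)}$ with $Q^{(n)}\downarrow[m]=Q^{(m)}$ for all $m<n$.

### 3.2 AHK Models

An *AHK (Aldous–Hoover–Kallenberg) model* has independent uniform variables $U_I\in[0,1]$ for the sets $I\subset\mathbb N$ with $|I|\le\operatorname{arity}(S)$. The atoms whose set of arguments is exactly $I$ are determined by a measurable, permutation equivariant function $f^{|I|}$ of $(U_J)_{J\subseteq I}$. An *AHK$^-$ model* omits $U_\emptyset$. A model *represents* its marginal on $[k]$.

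**Theorem 3.1** [Jaeger and Schulte, 2020]. *Let $Q$ be exchangeable on $\Omega^{(k)}$, where $k\ge\operatorname{arity}(S)$. Consider the following properties of $Q$:*

- **(A)** *being a domain sampling distribution;*
- **(B)** *having an AHK$^-$ representation;*
- **(C)** *being a finite mixture of domain sampling distributions;*
- **(D)** *being extendable;*
- **(E)** *being projective extendable;*
- **(F)** *having an AHK representation.*

*Then* $\mathbf{(A)}\Leftrightarrow\mathbf{(B)}\Rightarrow\mathbf{(C)}\Leftrightarrow\mathbf{(D)}\Leftrightarrow\mathbf{(E)}\Leftrightarrow\mathbf{(F)}$.

## 4 Connected Worldlet Counts

The probabilities of small worlds, or *worldlets*, satisfy polynomial identities under a domain sampling distribution. To speak of an interior we need independent coordinates. We introduce them in a setting that also allows hard constraints.

**Definition 4.1.** A nonempty class $\mathcal W$ of finite worlds is *admissible* if it is closed under disjoint unions and under pullbacks along maps with finite domain.

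The class of all worlds is admissible. So are undirected graphs, uniform hypergraphs, triangle-free graphs, strict partial orders and equivalence relations.

A world is *connected* if it is not a disjoint union of two nonempty worlds. Let $c_F(\omega)$ be the number of subsets of $\omega$ that induce a copy of $F$.

**Definition 4.2.** Fix an admissible class $\mathcal W$ and a one-element world $\circ\in\mathcal W$. A *pattern family* is a nonempty set $\mathcal F$ of pairwise non-isomorphic connected worlds in $\mathcal W$, each of size at most $k$ and none isomorphic to $\circ$. It is *full* if it contains every such world up to isomorphism.

We omit $\circ$ because the counts of the one-element worlds sum to $|\omega|$. The *count vector* $c(\omega)=(c_F(\omega))_{F\in\mathcal F}$ satisfies

$$c(\omega\sqcup\omega')=c(\omega)+c(\omega'),\qquad c(\circ)=0. \tag{1}$$

In particular, *padding* a world with isolated copies of $\circ$ leaves its count vector unchanged.

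For $x\in\mathbb R^{\mathcal F}$ put $\delta_\lambda x=(\lambda^{|F|}x_F)_F$. Consider all sequences $\omega_j\in\mathcal W$ with $|\omega_j|\to\infty$. The *feasible region* $R\subseteq[0,1]^{\mathcal F}$ is the set of limits of $\delta_{1/|\omega_j|}c(\omega_j)$, and $\mathcal D$ is the set of limits of $P^{(k)}(\cdot\mid\omega_j)$. Both sets are compact. For the class of all worlds, $\mathcal D$ is the set of domain sampling distributions (see Corollary A.1). Distances and balls in $\mathbb R^{\mathcal F}$ refer to the maximum norm.

For exchangeable $Q$ define

$$t_F(Q)=\frac1{|F|!}\,Q\big(\{\omega:\ \omega\downarrow[|F|]\cong F\}\big).$$

For a world of size $n\ge k$ we have

$$t_F\big(P^{(k)}(\cdot\mid\omega)\big)=c_F(\omega)/(n)_{|F|}. \tag{2}$$

Passing to convergent subsequences gives $R=t(\mathcal D)$.

**Example 4.3.** For undirected graphs and $k=3$, the full family consists of the edge $K_2$, the path $P_3$ and the triangle $K_3$. The number of triples spanning exactly one edge is $(n-2)c_{K_2}-2c_{P_3}-3c_{K_3}$. For $k=4$ the full family has nine members, while the exchangeable distributions form a simplex of dimension ten.

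**Proposition 4.4.**

1. *For every pattern family, $R$ is the closure of its interior.*
2. *For the full family and fixed $n\ge k$, the distribution $P^{(k)}(\cdot\mid\omega)$ of a size-$n$ world in $\mathcal W$ is a polynomial function of $c(\omega)$. Moreover, $t:\mathcal D\to R$ is a homeomorphism.*

With the full family, the *depth* of $Q\in\mathcal D$ is the distance from $t(Q)$ to the complement of $R$. We call $Q$ *interior* if its depth is positive. By the proposition, the interior distributions form a dense, relatively open subset of $\mathcal D$.

## 5 An Exact Representation Theorem

Our characterization rests on two results about finite worlds. The first says that every world contains a chain of highly representative sub-worlds.

**Theorem 5.1.** *The elements of any world $\omega$ of size $N\ge k$ can be numbered $1,\dots,N$ so that*

$$\big\|P^{(k)}(\cdot\mid\omega\downarrow[n])-P^{(k)}(\cdot\mid\omega)\big\|_1\le\frac{12k^2d}{n}\qquad\text{for all }k\le n\le N.$$

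The second identifies the count vectors of size-$n$ worlds with the lattice points of $\delta_nR$, up to a boundary layer.

**Theorem 5.2.** *For every admissible class $\mathcal W$ and pattern family $\mathcal F$ with sizes at most $k$, there is a constant $C$ such that the following hold for all $n\ge1$ and $x\in\mathbb Z^{\mathcal F}$.*

1. *If $x=c(\omega)$ for some $\omega\in\mathcal W$ of size $n$, then $\delta_{1/n}x$ is within distance $1/(2n)$ of $R$.*
2. *If $R$ contains the ball of radius $Cn^{-1/k}$ around $\delta_{1/n}x$, then $x=c(\omega)$ for some $\omega\in\mathcal W$ of size $n$.*

By Proposition 4.4, applying this to the full family describes entire frequency distributions, including the frequencies of disconnected worldlets.

**Definition 5.3.** A *block model* consists of a world $H\in\Omega^{(m)}$ and a probability vector $w\in\mathbb R^m$. Divide $[0,1]$ into intervals of lengths $w_1,\dots,w_m$, and let $\varphi(i)$ be the index of the interval containing $U_{\{i\}}$. The model generates the world $\varphi^*H$.

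A block model is an AHK$^-$ model that uses only one finite-valued latent variable per element. For uniform $w$ it represents $\tilde P^{(k)}(\cdot\mid H)$.

In our main theorem, $\mathcal W$ is the class of all worlds, $\circ$ has no true atoms, and $\mathcal F$ is full.

**Theorem 5.4.** *Let $Q$ be exchangeable on $\Omega^{(k)}$, where $k\ge\operatorname{arity}(S)$.*

**I.** *Add the following statements to those of Theorem 3.1:*

- **(A′)** *There is one world $\omega$ with domain $\mathbb N$ such that $\|P^{(k)}(\cdot\mid\omega\downarrow[n])-Q\|_1\le 12k^2d/n$ for all $n\ge k$.*
- **(C′)** *$Q$ is a mixture of at most $d$ distributions satisfying* **(A′)**.

*Then*

$$\mathbf{(A)}\Leftrightarrow\mathbf{(A')}\Leftrightarrow\mathbf{(B)}\Rightarrow\mathbf{(C)}\Leftrightarrow\mathbf{(C')}\Leftrightarrow\mathbf{(D)}\Leftrightarrow\mathbf{(E)}\Leftrightarrow\mathbf{(F)}.$$

**II.** *There is a constant $C'=C'(S,k)$ such that the following hold whenever $Q$ satisfies* **(A)** *and has depth $\eta>0$.*

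- *(a) For every $n\ge C'\eta^{-k}$, some $\omega\in\Omega^{(n)}$ has $c_F(\omega)=\lfloor (n)_{|F|}\,t_F(Q)\rfloor$ for all $F\in\mathcal F$. Hence, for these $n$, a size-$n$ world can give every connected worldlet of size at most $k$ exactly its $Q$-frequency if and only if all the numbers $(n)_{|F|}\,t_F(Q)$ are integers.*
- *(b) $Q$ is represented by a block model.*
- *(c) $Q=\tilde P^{(k)}(\cdot\mid H)$ for some finite world $H$ if and only if all probabilities of $Q$ are rational.*

**III.** *If $Q$ is in the relative interior of the convex set of extendable distributions, then it is a mixture of at most $d$ distributions $\tilde P^{(k)}(\cdot\mid H)$.*

The proofs are in the appendix. Part II holds with the same proof for interior $Q\in\mathcal D$ in any admissible class where $\circ$ has no true atoms, such as graphs or uniform hypergraphs.

## 6 Discussion

We now examine how far these statements can be improved. The rate in **(A′)** is optimal for every interior distribution when $k\ge2$.

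**Proposition 6.1.** *Let $k\ge2$, let $Q$ be a domain sampling distribution, and let $\theta$ be the $Q$-probability of an atom $r(1,\dots,1)$. Every world $\omega$ of size $n\ge k$ satisfies*

$$\|P^{(k)}(\cdot\mid\omega)-Q\|_1\ge\frac{2\theta(1-\theta)}{3n}.$$

In the setting of Theorem 5.4, an interior $Q$ gives every one-element world positive probability, so $0<\theta<1$. Its best approximation at size $n$ therefore has error $\Theta(1/n)$. This also explains the form of Part II. Under sampling without replacement, exact agreement cannot extend to all disconnected worldlets. Under sampling with replacement it can.

The exponent in Theorem 5.2 cannot be improved in the generality stated.

**Proposition 6.2.** *Let $k\ge2$, let $\mathcal W$ be the class of equivalence relations, and let $\mathcal F$ consist of the size-$k$ world with a single equivalence class. There is $\gamma>0$ such that, for all large $n$, some integer $x$ is not the count of any size-$n$ world in $\mathcal W$, although $R$ contains the ball of radius $\gamma n^{-1/k}$ around $x/n^k$.*

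We do not claim that $1/k$ is the best exponent for each individual class, in particular for the class of all worlds.

The interior assumption in II(b) and II(c) cannot be dropped.

**Example 6.3.** Let $r(i,j)$ hold iff $U_{\{i\}}<U_{\{j\}}$. This AHK$^-$ model has rational marginals, and almost surely exactly one of $r(1,2)$ and $r(2,1)$ holds. In a block model, elements 1 and 2 share a block with positive probability, and the two atoms then agree. So for $k\ge2$ no block model represents this marginal.

Part II(c) also bears on the random worlds approach of Bacchus et al. [1992], whose proportion terms count tuples with repetition. Suppose a knowledge base assigns to every quantifier-free, equality-free formula in $k$ variables its probability under a rational interior $Q$. Then it has a finite model even when all its equations are read exactly, with no tolerance.

## 7 Conclusion

In the interior of the feasible region, the AHK$^-$ marginals determine exactly which statistics large finite worlds can have. Everywhere, including the boundary, they are approximated at rate $1/n$ along one infinite world.

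Our results take the region $R$ as given. No simple description of it should be expected, since the validity of linear inequalities between graph densities is undecidable [Hatami and Norine, 2011]. Two questions remain. Does Theorem 5.2 hold with radius $C/n$ for the class of all worlds? And how many worlds realize a given interior count vector?

# Appendix

## A Proof of Theorem 5.1

Identify an exchangeable distribution with the vector in $\mathbb R^d$ of the probabilities of the isomorphism classes. This preserves $\ell_1$-distances. Let $V$ be the domain of $\omega$. For a $k$-set $I\subseteq V$, let $e(I)\in\mathbb R^d$ be the unit vector of the class of $\omega\downarrow I$. For $x\in[0,1]^V$ with *mass* $s=\sum_ix_i>0$, define

$$p(x)=k!\sum_{|I|=k}e(I)\prod_{i\in I}x_i,\qquad q(x)=\frac{p(x)}{s^k},\qquad \Phi(x)=\sum_ix_i(1-x_i).$$

The function $q$ is invariant under scaling of $x$. Also $\|\partial_i\partial_jp(x)\|_1\le k(k-1)s^{k-2}$ for all $i,j$.

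**A rounding move.** Call a coordinate *fractional* if it lies in $(0,1)$. Suppose $x$ has at least $d+2$ fractional coordinates. Then some $v\ne0$ supported on $d+2$ of them solves the $d+1$ linear equations

$$\sum_iv_i=0,\qquad \sum_iv_i\,\partial_ip(x)=0.$$

Choose the sign of $v$ so that $\langle x,v\rangle\ge0$. Scale $v$ by the largest positive factor for which $x+v\in[0,1]^V$. Replacing $x$ by $x+v$ preserves the mass, does not enlarge the support, and reduces the number of fractional coordinates. Moreover,

$$\Phi(x)-\Phi(x+v)=2\langle x,v\rangle+\|v\|_2^2\ge\frac{\|v\|_1^2}{d+2}.$$

The first-order change of $p$ vanishes, so Taylor's formula gives

$$\|q(x+v)-q(x)\|_1\le\binom k2\frac{\|v\|_1^2}{s^2}\le\binom k2(d+2)\,\frac{\Phi(x)-\Phi(x+v)}{s^2}. \tag{3}$$

**A chain of supports.** Let $x^N$ be the all-ones vector. For $s=N-1,\dots,1$, start from $\frac{s}{s+1}x^{s+1}$ and apply rounding moves until at most $d+1$ coordinates are fractional. Call the result $x^s$. It has mass $s$, and its support $A_s$ is contained in $A_{s+1}$.

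If $x^s$ has a fractional coordinate, at most $s-1$ of its coordinates equal 1. Hence $|A_s|\le s+d$ in all cases. Number $V$ so that every $A_s$ is an initial segment.

Put $\Phi_s=\Phi(x^s)$, so that $0\le\Phi_s\le(d+1)/4$ and $\Phi_N=0$. Each scaling step moves the vector by $\ell_1$-distance 1, so it increases $\Phi$ by at most 1. Summing (3) over all moves gives

$$\|q(x^s)-q(x^N)\|_1\le\binom k2(d+2)\sum_{u=s}^{N-1}\frac{1+\Phi_{u+1}-\Phi_u}{u^2}.$$

By summation by parts, the last sum is at most $\frac1s+\frac1{s^2}+\frac{d+1}{4s^2}$. This is at most $2/s$ when $s\ge2d$. Therefore

$$\|q(x^s)-q(x^N)\|_1\le 3k^2d/s\qquad(s\ge2d). \tag{4}$$

**Initial segments.** Write $P_n=P^{(k)}(\cdot\mid\omega\downarrow[n])$. The claimed bound is trivial for $n<3d$, so let $n\ge3d$ and $s=n-d$. Then $s\ge2d$ and $s\ge2n/3$. Since $A_s\subseteq[n]$, we have coordinatewise

$$P_n=\frac{p(\mathbf 1_{[n]})}{(n)_k}\ge\frac{p(x^s)}{n^k}=\alpha\,q(x^s),\qquad \alpha=(s/n)^k\ge1-\frac{kd}n.$$

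Also $q(x^N)=\beta P_N$, where $\beta=(N)_k/N^k\ge1-k^2/(2n)$. Since $P_n$ and $P_N$ are probability vectors, (4) yields

$$
\begin{aligned}
\tfrac12\|P_N-P_n\|_1=\|(P_N-P_n)_+\|_1&\le\|P_N-\alpha q(x^s)\|_1\\
&\le(1-\alpha\beta)+\frac{3k^2d}{s}\\
&\le\frac{kd}n+\frac{k^2}{2n}+\frac{9k^2d}{2n}\le\frac{6k^2d}n.\qquad\square
\end{aligned}
$$

**Corollary A.1.** *Every $Q\in\mathcal D$ satisfies* **(A′)**, *with all initial segments in $\mathcal W$. Consequently, with $C_0=13k^2d$, for every $y\in R$ and $n\ge1$ there is $\omega\in\mathcal W$ of size $n$ with*

$$|c_F(\omega)-n^{|F|}y_F|\le C_0\,n^{|F|-1}\qquad(F\in\mathcal F). \tag{5}$$

*Proof.* Take $\omega_j\in\mathcal W$ with $|\omega_j|\to\infty$ and $P^{(k)}(\cdot\mid\omega_j)\to Q$, each numbered as in Theorem 5.1. Every $\Omega^{(n)}$ is finite. So along a diagonal subsequence, $\omega_j\downarrow[n]$ is eventually constant for each $n$. These eventual values belong to $\mathcal W$ and are the initial segments of one infinite world. Letting $j\to\infty$ in Theorem 5.1 gives **(A′)**.

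For $n\ge k$, inequality (5) follows by writing $y=t(Q)$ and using (2) together with $n^{|F|}-(n)_{|F|}\le k^2n^{|F|-1}$. For $n<k$, every size-$n$ world satisfies (5). $\square$

## B Proofs for Section 4

For $H\in\mathcal W$ with domain $[m]$ and $w\in\mathbb R_{\ge0}^m$, define $y(H,w)\in\mathbb R^{\mathcal F}$ by

$$y_F(H,w)=\frac1{|F|!}\sum_{\substack{\varphi:[|F|]\to[m]\\ \varphi^*H\cong F}}\ \prod_{i=1}^{|F|} w_{\varphi(i)}.$$

If $\varphi^*H$ is connected, the image of $\varphi$ induces a connected sub-world of $H$. Hence

$$y(H\sqcup H',(w,w'))=y(H,w)+y(H',w'),\qquad y(H,\lambda w)=\delta_\lambda y(H,w). \tag{6}$$

Call $y(H,w)$ a *block point* if $\sum_iw_i\le1$. Every block point lies in $R$: replace each element $i$ by $\lfloor w_iN\rfloor$ clones through a pullback, pad to size $N$, and let $N\to\infty$. If $\sum_iw_i=1$, the same worlds show that the marginal $Q$ of the block model $(H,w)$ lies in $\mathcal D$, with $t(Q)=y(H,w)$.

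Let $\omega\in\mathcal W$ have size $n$. In $y_F(\omega,\mathbf 1)$ the injective maps contribute exactly $c_F(\omega)$, and there are at most $\binom{|F|}2n^{|F|-1}$ other maps. Thus

$$\|y(\omega,\mathbf 1/n)-\delta_{1/n}c(\omega)\|_\infty\le\frac1{2n}. \tag{7}$$

So block points are dense in $R$. By (6) and closedness of $R$,

$$\delta_{1-\gamma}R+\delta_\gamma R\subseteq R\qquad(0\le\gamma\le1). \tag{8}$$

**Lemma B.1.** *Some nonempty open set $B\subset\mathbb R^{\mathcal F}$ consists of block points.*

*Proof.* Let $\ell=|\mathcal F|$. Consider all vectors $\partial y(H,w)/\partial w_i$, where $H\in\mathcal F$ and $w$ is positive with sum less than $1/\ell$.

These vectors span $\mathbb R^{\mathcal F}$. Indeed, if $a$ is orthogonal to all of them, the polynomial $\langle a,y(H,w)\rangle$ is constant in $w$ for each $H\in\mathcal F$. Its coefficient of $w_1\cdots w_{|H|}$ is $a_H$, so $a=0$.

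Choose a basis among these vectors, given by triples $(H_j,w^j,i_j)$ for $j\in[\ell]$. With $e_i$ denoting a unit vector, the map

$$(s_1,\dots,s_\ell)\mapsto\sum_j y(H_j,\,w^j+s_je_{i_j})$$

has invertible derivative at 0. By (6), its values near 0 are block points. The inverse function theorem provides $B$. $\square$

**Proof of Proposition 4.4.** For $y\in R$ and $0<\gamma<1$, the open set $\delta_{1-\gamma}y+\delta_\gamma B$ lies in $R$ by (8). These sets approach $y$ as $\gamma\to0$. This proves part 1.

For part 2, give the variable $c_F$ weight $|F|$. We claim that for $|G|\le k$, the count $c_G$ is a polynomial of weighted degree at most $|G|$ in the connected counts. Suppose $G=G_1\sqcup G_2$ with both parts nonempty. Counting pairs of subsets according to their union gives

$$c_{G_1}c_{G_2}=\sum_Ha_Hc_H.$$

Here $H$ ranges over isomorphism types, and $a_H$ counts the ordered pairs of subsets that cover $H$ and induce copies of $G_1$ and $G_2$. We have $a_G>0$. Every other $H$ with $a_H>0$ has fewer elements than $G$, or equally many elements and more true atoms. The claim follows by induction on the size and, within each size, downward induction on the number of true atoms.

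On $\mathcal W$, the counts of worlds outside $\mathcal W$ vanish, and $c_\circ$ equals $n$ minus the other one-element counts. So $c_G$ is a polynomial in $n$ and $c(\omega)$ of weighted degree at most $|G|$, where $n$ has weight 1. This gives the first assertion.

For $|G|=k$, divide by $\binom nk$ and pass to the limit. This expresses each $Q\in\mathcal D$ as a fixed polynomial function of $t(Q)$. Hence the continuous surjection $t:\mathcal D\to R$ has a continuous inverse. $\square$

## C Proofs of Theorems 5.2 and 5.4

By Lemma B.1, $R$ contains a closed ball with some center $z$ and radius $\rho>0$. Define

$$\operatorname{Box}(m)=\delta_m[-\rho,\rho]^{\mathcal F},\qquad m_0=\lceil2^kC_0/\rho\rceil,\qquad m_j=2^jm_0.$$

The next lemma realizes every lattice point of a translate of $\operatorname{Box}(m_j)$ with only $O(m_j)$ elements.

**Lemma C.1.** *There are an integer $C_1$ and vectors $b_j\in\mathbb R^{\mathcal F}$, $j\ge0$, with $|b_{j,F}|\le C_1m_j^{|F|}$, such that every integer vector in $b_j+\operatorname{Box}(m_j)$ is the count vector of a world in $\mathcal W$ of size at most $C_1m_j$.*

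*Proof.* For $F,H\in\mathcal F$ we have $c_H(H)=1$, and $c_F(H)=0$ if $F\ne H$ and $|F|\ge|H|$. So the vectors $c(H)$, $H\in\mathcal F$, form a basis of the lattice $\mathbb Z^{\mathcal F}$.

Expand the finitely many integer vectors of $\operatorname{Box}(m_0)$ in this basis. Let the integer $L$ exceed the absolute values of all coefficients, and put $b_0=L\sum_{H\in\mathcal F}c(H)$. By (1), every integer vector in $b_0+\operatorname{Box}(m_0)$ is realized by a disjoint union containing between 1 and $2L$ copies of each $H$. Its size is at most $s_0=2Lk|\mathcal F|$.

For $j\ge1$ put $b_j=b_{j-1}+\delta_{m_j}z$. We show by induction that size at most $s_0+m_1+\dots+m_j$ suffices. Let $x\in b_j+\operatorname{Box}(m_j)$ be an integer vector. Then $x-b_{j-1}=\delta_{m_j}y$ with $\|y-z\|_\infty\le\rho$, so $y\in R$. By (5), some $\omega\in\mathcal W$ of size $m_j$ satisfies

$$|x_F-b_{j-1,F}-c_F(\omega)|\le C_0m_j^{|F|-1}\le2^kC_0m_{j-1}^{|F|-1}\le\rho\,m_{j-1}^{|F|}.$$

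Thus $x-c(\omega)$ is an integer vector in $b_{j-1}+\operatorname{Box}(m_{j-1})$. By induction it equals $c(\omega')$ for some $\omega'\in\mathcal W$ of the required size. Then $c(\omega\sqcup\omega')=x$.

Finally, $s_0+m_1+\dots+m_j\le s_0+2m_j$ and $|b_{j,F}|\le|b_{0,F}|+2m_j^{|F|}$. So a suitable $C_1$ exists. $\square$

**Proof of Theorem 5.2.** Part 1 is (7).

For part 2, put $y=\delta_{1/n}x$, which lies in $R\subseteq[0,1]^{\mathcal F}$ by hypothesis. Let $m=m_j$ be the first term of the sequence that is at least $m_0n^{1-1/k}$. Then $m\le2m_0n^{1-1/k}$. Since $1\le|F|\le k$,

$$\rho\,m^{|F|}\ge\rho\,m_0\,n^{|F|-|F|/k}\ge C_0n^{|F|-1}\qquad(F\in\mathcal F). \tag{9}$$

Put $n'=n-C_1m$. There is $n_0$, independent of $x$, such that $n'\ge n/2$ whenever $n\ge n_0$. For such $n$ let $y'=\delta_{1/n'}(x-b_j)$, that is,

$$y'_F=(n/n')^{|F|}\big(y_F-b_{j,F}/n^{|F|}\big).$$

Both $(n/n')^{|F|}-1$ and $b_{j,F}/n^{|F|}$ are $O(m/n)$. Hence $\|y'-y\|_\infty\le C_2n^{-1/k}$, with $C_2$ independent of $n$ and $x$.

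Choose $C>\max(C_2,n_0^{1/k})$. For $n<n_0$ the hypothesis cannot hold, because the ball has radius greater than 1. For $n\ge n_0$ it gives $y'\in R$.

Apply (5) to $y'$ at size $n'$, and call the resulting world $\omega'$. Since $\delta_{n'}y'=x-b_j$, inequality (9) shows that the integer vector $x-c(\omega')$ lies in $b_j+\operatorname{Box}(m)$. By Lemma C.1 it equals $c(\omega'')$ for some $\omega''\in\mathcal W$ of size at most $C_1m$. The world $\omega'\sqcup\omega''$ has count vector $x$ and size at most $n$. Pad it to size $n$. $\square$

**Proof of Theorem 5.4.**

*Part I.* Corollary A.1 gives **(A)** $\Rightarrow$ **(A′)**, and the converse is immediate. The exchangeable distributions lie in an affine space of dimension $d-1$. So Carathéodory's theorem gives **(C)** $\Leftrightarrow$ **(C′)**. The other implications are Theorem 3.1.

*Part II(a).* Put $x_F=\lfloor(n)_{|F|}t_F(Q)\rfloor$. Then $\|\delta_{1/n}x-t(Q)\|_\infty\le(k^2+1)/n$. With $C'=(C+k^2+2)^k$ and $n\ge C'\eta^{-k}$, we have

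$$Cn^{-1/k}+(k^2+1)/n<\eta.$$

So Theorem 5.2 realizes $x$. By (2), exact agreement on $F$ means $c_F(\omega)=(n)_{|F|}t_F(Q)$. Agreement on $\circ$ follows from agreement on the other one-element worlds.

*Part II(b).* Take $B$ from Lemma B.1 and fix $u\in B$. Since $t(Q)$ is interior, there is $\gamma\in(0,1)$ with

$$y'=\delta_{1/(1-\gamma)}\big(t(Q)-\delta_\gamma u\big)\in R.$$

Choose a block point $y''$ so close to $y'$ that $u'=\delta_{1/\gamma}(t(Q)-\delta_{1-\gamma}y'')$ lies in $B$. By (6), $t(Q)=\delta_{1-\gamma}y''+\delta_\gamma u'$ is a block point.

Since $\circ$ has no true atoms, $y(\circ,w)=0$ for every weight $w$. Adding a copy of $\circ$ therefore lets us make the total weight 1. The marginal of the resulting block model lies in $\mathcal D$ and has the same image under $t$ as $Q$. By Proposition 4.4 it equals $Q$.

*Part II(c).* Rationality is clearly necessary. For the converse, group the maps in $y_F(H,\mathbf 1)$ by their image. The image of a non-injective map induces a connected world $G$ with $|G|<|F|$. This $G$ is not $\circ$, whose pullbacks of size at least 2 are disconnected. Hence, for all $H$,

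$$y(H,\mathbf 1)=T\,c(H),$$

where $T$ is a fixed rational matrix with $T_{FF}=1$, and $T_{FG}=0$ unless $G=F$ or $|G|<|F|$. The inverse of $T$ has the same form.

Let $Q$ be rational and put $x=T^{-1}\delta_nt(Q)$, so that

$$x_F=n^{|F|}t_F(Q)+\sum_{|G|<|F|}(T^{-1})_{FG}\,t_G(Q)\,n^{|G|}.$$

Each $x_F$ is a polynomial in $n$ with rational coefficients and no constant term. So $x$ is an integer vector whenever $n$ is a multiple of a common denominator. Moreover, $\delta_{1/n}x\to t(Q)$, which is an interior point of $R$.

For every sufficiently large such $n$, Theorem 5.2 gives $H\in\Omega^{(n)}$ with $c(H)=x$. Then $y(H,\mathbf 1/n)=\delta_{1/n}Tx=t(Q)$. By Proposition 4.4, $\tilde P^{(k)}(\cdot\mid H)=Q$.

*Part III.* This is a standard convexity argument. By (7) and Proposition 4.4, the distributions $\tilde P^{(k)}(\cdot\mid H)$ form a dense subset of $\mathcal D$. By **(C)** $\Leftrightarrow$ **(D)**, their convex hull is a dense convex subset of the extendable distributions. It therefore contains the relative interior of that set. Carathéodory's theorem bounds the number of components by $d$. $\square$

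## D Proofs for Section 6

**Proof of Proposition 6.1.** Call an element $i$ *marked* if $r(i,\dots,i)$ holds, and let $\sigma$ be the fraction of marked elements in $\omega$. Under $P^{(k)}(\cdot\mid\omega)$, element 1 is marked with probability $\sigma$. Elements 1 and 2 are both marked with probability

$$\sigma^2-\frac{\sigma(1-\sigma)}{n-1}.$$

Taking limits along worlds that approximate $Q$, the corresponding probabilities under $Q$ are $\theta$ and $\theta^2$.

Let $\varepsilon=\|P^{(k)}(\cdot\mid\omega)-Q\|_1$. Probabilities of events differ by at most $\varepsilon/2$. So $|\sigma-\theta|\le\varepsilon/2$, and

$$\frac{\sigma(1-\sigma)}{n-1}\le|\sigma^2-\theta^2|+\frac\varepsilon2\le\frac{3\varepsilon}2.$$

Therefore $\theta(1-\theta)\le\sigma(1-\sigma)+\varepsilon/2\le3n\varepsilon/2$. $\square$

**Proof of Proposition 6.2.** A world with class sizes $a_i$ has count $\sum_i\binom{a_i}k$, and $R=[0,1/k!]$. Put

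$$u=\Big\lfloor\frac{n^{1-1/k}}{2(k+1)}\Big\rfloor,\qquad x=\binom{n-u}k+\Big\lfloor\frac12\binom{n-u}{k-1}\Big\rfloor.$$

Since $u\to\infty$ and $u/n\to0$, we have $k!\,x/n^k=1-(k+o(1))u/n$. So $x/n^k$ has distance of order $n^{-1/k}$ from the complement of $R$.

Suppose a size-$n$ world has count $x$, and let $a$ be its largest class size. Since $x<\binom{n-u+1}k$, we have $a\le n-u$. The other classes must therefore contribute at least

$$\Big\lfloor\frac12\binom{n-u}{k-1}\Big\rfloor=\Big(\frac k2+o(1)\Big)\frac{n^{k-1}}{k!}.$$

On the other hand, $k!\,x\le\sum_ia_i^k\le a\,n^{k-1}$. This gives $n-a\le(k+1)u$ for large $n$. So the other classes contribute at most $(n-a)^k/k!\le2^{-k}n^{k-1}/k!$, a contradiction. $\square$
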